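# THE BOWDEN–TABOR LAW AND THE PLASTICITY INDEX FOR CONTACT WITH A ROUGH RIGID-PLASTIC FOUNDATION

Claude

*Autonomous unpublished manuscript*

We study an elastic half-space pressed without friction, under a mean pressure $P$, on a thick rigid-plastic layer with yield limit $F>P$. The surface of the layer is an isotropic Gaussian field with a short-wave cut-off and root mean square slope $\sigma$. All elastic interactions are retained. In units where the plane strain modulus is $2$, we prove that the contact area fraction $A$ satisfies $P/F\le A\le P/F+CP/\sigma$ and is comparable to $\min\{1,P/F+P/\sigma\}$. The constants depend only on one spectral ratio, which is controlled, independently of the bandwidth, for self-affine surfaces with a given Hurst exponent $H<1$. For such surfaces the Bowden–Tabor law $A\sim P/F$ therefore holds uniformly in the load as the plasticity index $\Psi=\sigma/F$ tends to infinity. Moreover, for $P\le\sigma$, the share of the load carried by yielded material tends to zero if and only if $\Psi\to0$. Finally, for a fixed spectrum and yield limit, we determine the limit of $FA/P$ as $P\to0$. It depends on $\Psi$ alone and approaches $1$ at the exact rate $\Psi^{-4}$.

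*AMS 2020 Subject Classification:* 74M15, 49J40, 35R35, 60G15.

*Key words:* rough contact, rigid-plastic foundation, real contact area, plasticity index, two-phase thin obstacle problem, Gaussian field.

## 1. INTRODUCTION

Rough solids touch on a small part of their nominal interface, and the size of this part governs friction. Bowden and Tabor [6] argued that the asperities yield, so that the real area is the load divided by the hardness. Archard [4] proposed an elastic explanation of the same proportionality. Greenwood and Williamson [13] found that a plasticity index, rather than the load, decides between the two mechanisms, and Mikić [15] expressed such an index through the slope of the surface. Models of this kind, including that of Bush, Gibson and Thomas [8], neglect the interaction of the asperities. Persson's theory [17] and its descendants, such as [21], postulate an evolution equation for the pressure distribution. For computations, see [3, 16].

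On the mathematical side, Sofonea [18] wrote the contact of an elastic body with a layer of rigid-plastic asperities as a minimization problem. He proved its unique solvability and the continuous dependence of the displacement on the data. For a flat layer, the contact law leads to the two-phase thin obstacle problem [2], and dilute random thin obstacles were homogenized in [10]. These results do not give the size of the contact zone or of its yielded part. We know of no earlier proof of the Bowden–Tabor law, or of the plasticity index criterion, that retains the elastic interactions and is uniform in the load. Our aim is to give one for the contact law of [18], with a layer thick enough never to be crushed through.

We make the following assumption on the surface.

$(H)$ $h$ is a centered stationary Gaussian field on $\mathbb R^2$ with covariance $\kappa(x)=\int e^{ik\cdot x}\,d\rho(k)$, where $\rho\ne0$ is a finite rotation invariant measure carried by $\{0<|k|\le k_1\}$.

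Given $0<P<F$, we set
$$\sigma^2=\int|k|^2d\rho,\qquad \vartheta=\frac1{k_1^2\sigma^2}\int|k|^4d\rho,\qquad \Psi=\frac\sigma F .$$
Self-affine spectra with Hurst exponent $H<1$ have $\vartheta\ge(1-H)/(2-H)$, see Section 6. Let $\Lambda=(-\Delta)^{1/2}$, and let $X$ be the space of square integrable stationary fields, generated by $h$, for which $a(v,v)=\mathbb E(\Lambda^{1/2}v)^2$ is finite.

**Problem $\mathcal P$.** *Find $u\in X$ which minimizes*
$$J(v)=\tfrac12a(v,v)+P\,\mathbb Ev+F\,\mathbb E(h-v)^+.$$

The penetration is $d=h-u$. The area fractions of contact, of yielded contact and of unyielded contact are
$$A=\mathbb P(d\ge0),\qquad A_p=\mathbb P(d>0),\qquad A_e=\mathbb P(d=0).$$
The share of the load carried by yielded material is $\Pi=FA_p/P$.

We use two auxiliary problems, for a rigid foundation and for a single asperity. Put
$$Iq(x,z)=\frac1{2\pi}\int\frac{q(y)\,dy}{(|x-y|^2+z^2)^{1/2}},\qquad Iq(x)=Iq(x,0),$$
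so that $\Lambda Iq=q$.

**Problem $\mathcal P_\infty$.** *Find $\bar u$ which minimizes $\frac12a(v,v)+P\,\mathbb Ev$ on $\{v\in X:v\ge h\}$.*

**Problem $\mathcal P_\delta$.** *Given $\delta\in\mathbb R$, find $q_\delta$ which minimizes $\int q\,(\frac12Iq-\delta+\frac12|y|^2)\,dy$ among compactly supported functions with $0\le q\le1$.*

Section 2 gives solvability and comparison results. In Section 3 we prove our main estimate, $A_e\le C(\vartheta)P/\sigma$, which implies the Bowden–Tabor law. The difficulty is that contact is a rare event at light loads, so that raising the surface near a contact point can be very costly in probability. We show that where this cost is high the surface is strongly curved, and a correspondingly small rise makes it yield. Section 4 treats small $\Psi$. In Section 5 we compute the elastic-plastic transition exactly in the limit $P\to0$. Section 6 presents the mechanical model and the interpretation of the results.

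We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $B_r$ is the disc of radius $r$ about $0$. The probability space $\Omega$ is the Banach space of $C^2$ functions for which $(|h|+|\nabla h|+|D^2h|)\langle x\rangle^{-1/4}$ vanishes at infinity. A random variable $v[h]$ is identified with the field $v(x)=v[h(x+\cdot)]$. By $(H)$, the field $h$ is almost surely smooth, and $\kappa$ and its derivatives vanish at infinity. In particular, translations are ergodic.

Let $T_z=e^{-z\Lambda}$ be the Poisson semigroup. The form $a$ is a Dirichlet form. The domain $D(\Lambda)\subset L^2(\Omega)$ consists of the fields with square integrable gradient, and $\mathbb E(\Lambda v)^2=\mathbb E|\nabla v|^2$. Stationarity gives the *mass transport identity* $\mathbb E\int m(0,x)\,dx=\mathbb E\int m(x,0)\,dx$ for jointly stationary kernels $m\ge0$. We also need the following classical results [5, 7].

**THEOREM 1.1.** *Let $\mathbb P$ be a centered Gaussian measure on a separable Banach space $\Omega$.*

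i) *If $f$ is a bounded Borel log-concave function on $\Omega\times\mathbb R$, then $s\mapsto\mathbb Ef(\cdot,s)$ is log-concave.*

ii) *If $f$ is a Borel log-concave function on $\Omega$ with $\mathbb Ef=1$, and $W$ is a continuous linear functional, then the variance of $W$ under $f\,d\mathbb P$ is at most $\mathbb EW^2$.*

## 2. THE STUDY OF PROBLEMS $\mathcal P$ AND $\mathcal P_\infty$

Fix $h\in\Omega$ and $P>0$. A continuous function $v=O(\langle x\rangle^{1/2})$ is called *admissible* if $v\ge h$ and $T_zv\le v+Pz$ for all $z>0$. The last condition is equivalent to $\Lambda v+P\ge0$, and also to the superharmonicity of $T_{|z|}v-P|z|$ in $\mathbb R^3$. Let $\bar u$ be the infimum of the admissible functions, and let $\bar U=T_{|z|}\bar u-P|z|$.

**LEMMA 2.1.** *Under assumption $(H)$, the function $\bar u$ has the following properties.*

i) *$\bar u=o(\langle x\rangle^{1/2})$, and $\bar u(x)$ is convex in $(h,P)$.*

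ii) *$\bar U$ is $C^1$ in $\{z\ge0\}$. The function $\bar p=-\partial_z\bar U(\cdot,0^+)$ is nonnegative and vanishes where $\bar u>h$. The values $\bar p(0)$ and $\nabla\bar u(0)$ are continuous in $(h,P)$.*

iii) *$\sup_{B_1}(|\bar u|+|\nabla\bar u|+\bar p)$ is bounded by a polynomial in $\|h\|_\Omega$, locally uniformly in $P$. Moreover, $\Lambda\bar u=\bar p-P$, $\mathbb E\bar p=P$, and $\bar u$ solves $\mathcal P_\infty$.*

*Proof.* i) Let $\phi=\langle x\rangle^{1/2}$ and $\|h\|_0=\sup|h|\langle x\rangle^{-1/4}$. Since $\Lambda\phi$ is bounded, $\varepsilon\phi+\|h\|_0^2/(4\varepsilon)$ is admissible whenever $0<\varepsilon\le P/\|\Lambda\phi\|_\infty$. This gives the growth. Convexity follows by taking convex combinations of admissible functions.

ii) Being convex and locally bounded, $\bar u(0)$ is locally Lipschitz in $(h,P)$ for the norm $\|\cdot\|_0$. Applying this to translates of $h$ shows that $\bar u$ is continuous, hence admissible.

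Suppose that $\bar u(x_0)>h(x_0)$. Replace $\bar U$ by its harmonic lift in a small ball about $(x_0,0)$. The result $V\le\bar U$ is superharmonic, and its trace $v$ satisfies $v\ge h$. The minimum principle in each half-space gives $T_{|z|}v-P|z|\le V$, with equality on the plane. Hence the left side is superharmonic, and $v$ is admissible. It follows that $v=\bar u$ and $V=\bar U$.

Thus $\bar U$ is superharmonic, and harmonic off the contact set. It solves the thin obstacle problem, so its $C^{1,\alpha}$ norm on a half-ball is bounded by a multiple of $\|\bar U\|_\infty+\|h\|_{C^2}$, taken on the double ball [9, 11]. This and the Arzelà–Ascoli theorem prove ii).

iii) The same estimate gives the polynomial bound. Therefore $\bar u\in D(\Lambda)$ and $\Lambda\bar u=\bar p-P$. Finally, for $v\in X$ with $v\ge h$,
$$a(\bar u,v-\bar u)+P\,\mathbb E(v-\bar u)=\mathbb E[\bar p\,(v-h)]\ge0.\qquad\square$$

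We call $v$ a *supersolution* for $h$ if it is continuous, $v=o(\langle x\rangle^{1/2})$, and $\Lambda v+P\ge F\mathbf 1_{\{v<h\}}$ in the sense of distributions.

**THEOREM 2.2.** *Let $(H)$ hold and let $0<P<F$.*

i) *Problem $\mathcal P$ has exactly one solution $u$. Almost surely, $u$ is continuous, $u=o(\langle x\rangle^{1/2})$ and $u\le\bar u$. The pressure $p=\Lambda u+P$ satisfies*
$$F\mathbf 1_{\{d>0\}}\le p\le F\mathbf 1_{\{d\ge0\}},\qquad \mathbb Ep=P.\tag{2.1}$$

ii) *For almost every $h$, all supersolutions lie above $u$.*

iii) *Let $U=T_zu-Pz$. There is a random variable $N\ge|\nabla u(0)|$ such that, with an absolute constant $C$,*
$$|U(x,z)-u(0)|\le(N+2F)|x|+Fz,\qquad \mathbb EN^2\le CFP.\tag{2.2}$$

*Proof.* i) Let $-\underline u$ be the function of Lemma 2.1 for the data $(-h,F-P)$. Then
$$\underline u\le h\le\bar u,\qquad \Lambda\underline u+P\le F,\qquad \Lambda\bar u+P\ge0 .$$
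Since $a(f^+,f^-)\le0$, the truncations $v\mapsto\min(v,\bar u)$ and $v\mapsto\max(v,\underline u)$ do not increase $J$. On the closed convex set $\{\underline u\le v\le\bar u\}$, the functional $J$ is convex, continuous and coercive. It therefore has a minimizer $u$ there, which also minimizes $J$ on $X$.

The optimality condition is (2.1). In particular, $\Lambda u$ is bounded, so the realizations of $u$ are continuous.

By ergodicity, two distinct minimizers have the form $u$ and $u+c$ with $c>0$, and have the same pressure. By (2.1), $h-u$ omits the interval $(0,c)$. Continuity and ergodicity then force $p\equiv0$ or $p\equiv F$, contrary to $0<P<F$.

ii) Let $u'$ be the solution for a load $P'\in(P,F)$, and let $v$ be a supersolution for the load $P$. Then $\Lambda(u'-v)\le P-P'<0$ on $\{u'>v\}$. If this set were nonempty, then for small $\varepsilon>0$ a slight mollification of $u'-v-\varepsilon\phi$ would attain its maximum at a point where its half-Laplacian is negative. This is impossible, so $u'\le v$.

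In particular, $u'$ increases as $P'\downarrow P$. Its limit minimizes $J$ by lower semicontinuity, and hence equals $u$. Thus $u\le v$.

iii) Put $N=|\nabla u(0)|+\sup_{|x|\le z}|\nabla_xU(x,z)|$. The supremum is bounded by a multiple of the Hardy–Littlewood maximal function of $\nabla u$ [19]. Wiener's maximal ergodic theorem [20] gives
$$\mathbb EN^2\le C\,\mathbb E|\nabla u|^2\le C\,\mathbb Ep^2\le CFP.$$
Since $|\partial_zU|=T_zp\le F$, it remains to integrate along the path with vertices $(0,0)$, $(0,|x|)$, $(x,|x|)$, $(x,z)$. $\square$

We record that (2.1) implies
$$A_p\le P/F\le A.\tag{2.3}$$

**LEMMA 2.3.** *Let $\varphi$ be bounded, and suppose that the almost sure conclusions of Theorem 2.2 hold for $h$ and $h+\varphi$.*

i) *Suppose that $\varphi=\varphi_0+\zeta$, where $\varphi_0(0)-\varphi_0(x)\ge c_0\min(1,|x|^2)$ and $\|\zeta\|_{C^2(\mathbb R^2)}\le\varepsilon_0c_0$, with $\varepsilon_0>0$ a small absolute constant. Then $d[h+\varphi](0)\ge d[h](0)$.*

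ii) *Suppose that $\varphi\le m$ outside $B_r$ and $\varphi\le m+\eta$ in $B_r$, where $\eta\ge0$. Then*
$$u[h+\varphi]\le u[h]+m+F\,I\mathbf 1_\Sigma,\qquad \Sigma=\{x\in B_r:-\eta\le d[h](x)\le0\}.$$
*Here $I\mathbf 1_\Sigma\le r$. In particular, $|u[h+\varphi]-u[h]|\le\|\varphi\|_\infty$.*

*Proof.* i) Choose $\lambda\ge0$, a unit vector $x_0$ and a constant $c$ such that $V=c+\lambda\langle x-x_0\rangle^{-1}$ satisfies $V(0)=\varphi(0)$ and $\nabla V(0)=\nabla\zeta(0)$. We have $\Lambda V=\lambda\langle x-x_0\rangle^{-3}\ge0$.

The function $V-\zeta$ differs from its value at $0$ by at most $C\varepsilon_0c_0\min(1,|x|^2)$, so $V\ge\varphi$. Hence $u[h]+V$ is a supersolution for $h+\varphi$, and we compare at $0$.

ii) At a point where the right side is smaller than $h+\varphi$, either $d[h]>0$ or the point belongs to $\Sigma$. The right side is therefore a supersolution for $h+\varphi$. For the last assertion, take $r=0$ and use symmetry. $\square$

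If $W$ is a Gaussian variable depending linearly on $h$, we write $\varphi_W(x)=\mathbb E[Wh(x)]$. Then
$$h=h'+W\varphi_W/\mathbb EW^2,\qquad h'\text{ independent of }W.\tag{2.4}$$
We apply Lemma 2.3 along the lines $h'=\text{const}$. By Fubini's theorem, the exceptional surfaces form a null subset of almost every line, and we disregard them. Throughout, $K=\{d(0)\ge0\}$, so that $\mathbb P(K)=A$.

## 3. THE STUDY OF THE PLASTIC REGIME

**THEOREM 3.1.** *Let $(H)$ hold with $\vartheta\ge\vartheta_0>0$, and let $0<P<F$. There is a constant $C$, depending only on $\vartheta_0$, with the following properties.*

i) $A_p\ge\frac12\exp\big(-C(\Psi^{-1}+\Psi^{-2})\big)\,A$.

ii) *$A_e\le CP/\sigma$. Consequently,*
$$1\le\frac{FA}P\le1+\frac C\Psi,\qquad \Pi\ge1-\frac C\Psi .$$

Replacing $(h,P,F)$ by $\sigma^{-1}(k_1h(\cdot/k_1),P,F)$, we assume in this section that $k_1=\sigma=1$. Thus $F=1/\Psi$, and all derivatives of $\kappa$ of order at least two are bounded by $1$. Constants depend only on $\vartheta_0$.

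For every unit vector $\omega$,
$$\int(k\cdot\omega)^2(1-\cos k\cdot x)\,d\rho\ge c\int|k|^2\min(1,|k|^2|x|^2)\,d\rho\ge c\,\vartheta\min(1,|x|^2).\tag{3.1}$$
Indeed, the average of the first integrand over the unit circle is positive for $x\ne0$, is comparable to $|x|^2$ near $0$, and tends to $1/2$ at infinity.

Set $Z=-\Delta h(0)$, which has variance $\vartheta$. The next lemma shows that, at a contact point, a large value of $Z$ forces the surface to bend down in every direction over a fixed distance.

**LEMMA 3.2.** *There are $r,b\in(0,1)$, depending only on $\vartheta_0$, such that the variables*
$$W_y=\frac{h(0)+y\cdot\nabla h(0)-h(y)}{|y|^2}-bZ,\qquad Y=\int_{B_r}\frac{W_y^-}{|y|}\,dy$$
*satisfy $\mathbb E[\mathbf 1_KY]\le CA$.*

*Proof.* Let $0<|y|\le r$ and $\omega=y/|y|$. Taylor's formula gives
$$W_y=-\int_0^1(1-s)\,\partial_\omega^2h(sy)\,ds-bZ .$$
Hence $\mathbb EW_y^2\le C$, and $\varphi_{W_y}=-\frac12\partial_\omega^2\kappa+\zeta$ with $\|\zeta\|_{C^2}\le C(r+b)$.

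By (3.1), if $r$ and $b$ are small, Lemma 2.3 i) applies to all positive multiples of $\varphi_{W_y}$. On the lines (2.4), the indicator $\mathbf 1_K$ is then nondecreasing in $W_y$, whereas $W_y^-$ is nonincreasing. Chebyshev's association inequality gives
$$\mathbb E[\mathbf 1_KW_y^-]\le A\,\mathbb EW_y^-\le CA .$$
We conclude by integrating in $y$. $\square$

*Proof of Theorem 3.1.* Write $h=h'+Ze$, where $e=-\Delta\kappa/\vartheta$. By (3.1), we have $e\le e(0)$ everywhere and $e\le e(0)-\eta$ outside $B_r$, with $\eta=\eta(\vartheta_0)>0$. By Lemma 2.3, $d(0)$ is nondecreasing in $Z$ and, for $s>0$,
$$d[h+se](0)\ge d[h](0)+s\eta-F\,I\mathbf 1_\Sigma(0),\qquad \Sigma=\{y\in B_r:-s\eta\le d[h](y)\le0\}.\tag{3.2}$$
Since $I\mathbf 1_\Sigma\le r$, there are finite thresholds $Z_1\le Z_2$, depending on $h'$, such that $d(0)$ is negative for $Z<Z_1$, zero for $Z_1<Z<Z_2$, and positive for $Z>Z_2$. Moreover,
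$$Z_2-Z_1\le CF.\tag{3.3}$$

We improve (3.3) when $Z$ is large. Let $Z\in(Z_1,Z_2)$ with $Z\ge1$. Since $\nabla d=0$ almost everywhere on $\{d=0\}$, we may assume that $|\nabla h(0)|=|\nabla u(0)|\le N$. For $y\in\Sigma$,
$$-s\eta\le d(y)=y\cdot\nabla h(0)-|y|^2(W_y+bZ)+u(0)-u(y).$$
Together with (2.2), this gives
$$bZ|y|^2\le s\eta+2(N+F)|y|+W_y^-|y|^2 .$$
So either $|y|\le C(\sqrt{s/Z}+(N+F)/Z)$ or $W_y^-\ge bZ/3$. Therefore
$$I\mathbf 1_\Sigma(0)\le C\Big(\sqrt{\frac sZ}+\frac{F+N+Y}Z\Big).$$
For $s<Z_2-Z$, both penetrations in (3.2) vanish. We obtain $sZ\le CF\sqrt{sZ}+CF(F+N+Y)$, and hence
$$(Z_2-Z)\,Z\le CF(F+N+Y).\tag{3.4}$$

Let $G(s)=\mathbb P(Z>s)$. Then $G(Z)$ is uniformly distributed and independent of $h'$, and
$$A=\mathbb EG(Z_1),\qquad A_p=\mathbb EG(Z_2).$$
Since $-G'(s)/G(s)\le C\max(1,s)$, inequalities (3.3) and (3.4) yield
$$\log\frac{G(Z)}{G(Z_2)}\le CF\big(1+F+N+Y\mathbf 1_{\{Z\ge1\}}\big)\quad\text{on }\{d(0)=0\}.\tag{3.5}$$

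i) By (2.2) and (2.3), $\mathbb E[\mathbf 1_KN]\le C\sqrt{AFP}\le CFA$. With Lemma 3.2, this shows that $N+Y\le C(1+F)$ on a subset of $K$ of probability at least $A/2$. By (3.5), this subset lies in the event
$$\{G(Z)\le e^{CF(1+F)}G(Z_2)\},$$
whose probability is at most $e^{CF(1+F)}A_p$. This proves i).

ii) Suppose first that $F\le1$. On each line, $Y$ is a Lipschitz function of $Z$, with constant $C$. Let $Y_1$ be its value at $Z=Z_1^+$. The conditional mean of $|Z-Z_1^+|$, given $h'$ and $Z\ge Z_1$, is bounded. Hence
$$\mathbb E[Y_1G(Z_1)]=\mathbb E[\mathbf 1_KY_1]\le\mathbb E[\mathbf 1_KY]+CA\le CA .$$
On $\{d(0)=0,\ N\le1\}$, inequalities (3.3) and (3.5) imply
$$0\le G(Z)-G(Z_2)\le CF(1+Y_1)\,G(Z_1).$$
The right side depends only on $h'$, so this event has probability at most $CFA$. Also, $\mathbb P(N>1)\le CFP$. By i) and (2.3), $FA\le CP$, and therefore $A_e\le CP$.

Now let $F>1$. The bound is trivial if $P\ge1$. If $P<1$, then $u$ is a supersolution of the problem with yield limit $1$. So $A$ is at most the contact fraction of that problem, which is at most $CP$.

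The remaining assertions follow from (2.3) and $A=A_p+A_e$. $\square$

## 4. THE STUDY OF THE ELASTIC REGIME

**THEOREM 4.1.** *Let $(H)$ hold, let $0<P<F$, and put $m=(P^2+6\sigma^2)^{1/2}$. Then*
$$A\ge P/m,\qquad \Pi\le2e^{-F/(2m)} .$$

We compare with the rigid foundation, for which we need an auxiliary estimate.

**LEMMA 4.2.** *We have $\mathbb P(\bar p>0)\ge P/m$, and $\mathbb E(\bar p-\lambda)^+\le Pe^{-\lambda/m}$ for all $\lambda\ge0$.*

*Proof.* By Lemma 2.1, the set $\{h:\bar u(0)=h(0)\}$ is convex. On it,
$$\bar p(0)=P+\lim_{z\downarrow0}\frac{h(0)-T_z\bar u(0)}z$$
is concave, and outside it $\bar p(0)=0$. Thus $\bar p(0)$ is log-concave. The reflection $h(x)\mapsto h(-x)$ preserves $\mathbb P$ and $\bar p(0)$, and reverses $\nabla h(0)$. Theorem 1.1 ii) therefore gives
$$\mathbb E[\bar p\,|\nabla h|^2]\le P\sigma^2.\tag{4.1}$$

Next we bound $\mathbb E\bar p^3$. Mollify in $x$ with a kernel supported in $B_\varepsilon$, and set
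$$V=2|\nabla_x\bar U^\varepsilon|^2-(\partial_z\bar U^\varepsilon)^2,\qquad Q_\varepsilon=V(\cdot,0).$$
For $z>0$,
$$\tfrac12\Delta V=2|D_x^2\bar U^\varepsilon|^2-(\Delta_x\bar U^\varepsilon)^2+|\nabla_x\partial_z\bar U^\varepsilon|^2\ge0 .$$
By Lemma 2.1 iii), stationarity and the Borel–Cantelli lemma, $V$ almost surely grows more slowly than any positive power. Hence $V\le T_zQ_\varepsilon$, and
$$\Lambda Q_\varepsilon\le-\partial_zV(\cdot,0)=4\nabla\bar u^\varepsilon\cdot\nabla\bar p^\varepsilon+2\bar p^\varepsilon\Delta\bar u^\varepsilon .$$
The right side vanishes at distance greater than $\varepsilon$ from $\{\bar u=h\}$.

Let $\bar u',\bar p'$ correspond to a load $P'>P$. The function $v=\bar u-\bar u'$ is nonnegative and vanishes on $\{\bar u=h\}$. In particular, $\bar p'\ge\bar p$. The function $v_\varepsilon(x)=\min_{|y|\le\varepsilon}v(x+y)$ vanishes within distance $\varepsilon$ of that set, so
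$$\mathbb E[Q_\varepsilon\Lambda v_\varepsilon]=\mathbb E[v_\varepsilon\Lambda Q_\varepsilon]\le0 .$$
By Lemma 2.1 iii), as $\varepsilon\to0$ we have $\Lambda v_\varepsilon\rightharpoonup\Lambda v$ and $Q_\varepsilon\to Q=2|\nabla\bar u|^2-\bar p^2$ in $L^2(\Omega)$. Since $\mathbb EQ=\mathbb E(\bar p-P)^2-P^2\ge-P^2$, it follows that
$$\mathbb E[\bar p^2(\bar p'-\bar p)]\le2\,\mathbb E[|\nabla\bar u|^2(\bar p'-\bar p)]+P^2(P'-P).$$

We sum this inequality over partitions of $[P_0,P]$ whose mesh tends to zero. By Lemma 2.1, the Stieltjes sums converge and are dominated. Moreover, $\nabla\bar u=\nabla h$ wherever $\bar p>0$. Letting $P_0\downarrow0$ and using (4.1), we get
$$\mathbb E\bar p^3\le P^3+6\,\mathbb E[\bar p\,|\nabla h|^2]\le Pm^2 .$$
Hölder's inequality now gives $\mathbb P(\bar p>0)\ge P/m$.

The set $\{(h,\lambda):\bar p(0)>\lambda\ge0\}$ is convex. By Theorem 1.1 i), $S(\lambda)=\mathbb P(\bar p>\lambda)$ is log-concave on $[0,\infty)$, so $S(0)S(\lambda+s)\le S(\lambda)S(s)$. Integrating in $s$, we find that $M(\lambda)=\mathbb E(\bar p-\lambda)^+$ satisfies $M\le-mM'$. As $M(0)=P$, the second assertion follows. $\square$

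*Proof of Theorem 4.1.* Where $\bar p>0$, we have $u\le\bar u=h$. This gives the first inequality.

At such a point, either $u<h$ and $p=F$, or the nonnegative function $\bar u-u$ vanishes, in which case $\bar p-p=\Lambda(\bar u-u)\le0$. Thus $p\ge\min(\bar p,F)$ almost surely. Since $\mathbb Ep=\mathbb E\bar p$,
$$\tfrac F2A_p\le\mathbb E\big(p-\tfrac F2\big)^+\le\mathbb E\big(\bar p-\tfrac F2\big)^+\le Pe^{-F/(2m)}.\qquad\square$$

## 5. THE STUDY OF PROBLEMS $\mathcal P$ AND $\mathcal P_\delta$

In Problem $\mathcal P_\delta$, removing the part of $q$ outside $\{|y|^2\le2\delta\}$ lowers the energy. The direct method and strict convexity then give a unique solution. It is characterized by
$$\mathbf 1_{\{d_\delta>0\}}\le q_\delta\le\mathbf 1_{\{d_\delta\ge0\}},\qquad d_\delta=\delta-\tfrac12|y|^2-Iq_\delta.\tag{5.1}$$
We define the contact area, the yielded area and the load of the asperity by
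$$\alpha(\delta)=|\{d_\delta\ge0\}|,\qquad\alpha_p(\delta)=|\{d_\delta>0\}|,\qquad w(\delta)=\int q_\delta .$$
All three vanish for $\delta\le0$.

Let $\delta<\delta'$. The positive part of $Iq_{\delta'}-Iq_\delta-(\delta'-\delta)$ is subharmonic and compactly supported in $\mathbb R^3$, so it vanishes. Hence $d_\delta$, $\alpha$ and $\alpha_p$ are nondecreasing in $\delta$. By (5.1),
$$(\delta'-\delta)\big(w(\delta')-w(\delta)\big)\ge\int(q_{\delta'}-q_\delta)\,I(q_{\delta'}-q_\delta).$$
If $q_\delta=q_{\delta'}$, then $d_\delta$ omits the interval $(\delta-\delta',0)$. It is then negative everywhere, so $q_\delta=0$ and $\delta<0$. Thus $w$ is strictly increasing on $[0,\infty)$, and $\alpha\ge w>0$ on $(0,\infty)$.

**THEOREM 5.1.** *Let $(H)$ hold, with $\rho$ and $F$ fixed, and write $\mathcal Lf=\int_0^\infty f(\delta)\,e^{-2\delta/\Psi^2}d\delta$.*

i) *As $P\to0$,*
$$\frac{FA}P\to\Theta(\Psi):=\frac{\mathcal L\alpha}{\mathcal Lw},\qquad \Pi\to\Pi_0(\Psi):=\frac{\mathcal L\alpha_p}{\mathcal Lw}.$$

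ii) *There are absolute constants $c_1,c_2>0$ such that, as $\Psi\to\infty$,*
$$\Theta(\Psi)-1\sim c_1\Psi^{-4},\qquad 1-\Pi_0(\Psi)\sim c_2\Psi^{-4}.$$
*As $\Psi\to0$, we have $\Theta(\Psi)\sim\sqrt{\pi/2}\,\Psi^{-1}$ and $\log\Pi_0(\Psi)\sim-\pi^2/(8\Psi^2)$.*

High peaks of a Gaussian field are known to be nearly parabolic, with exponentially distributed overshoots [1]. We must prove the analogous facts under conditioning on $K$, an event that depends on the whole surface.

*Proof.* i) We rescale so that $F=1$ and $\kappa(0)=\sigma^2/2=:\beta$. Then $\beta=\Psi^2/2$. Write
$$h=h'+te,\qquad t=h(0),\qquad e=\kappa/\beta .$$
We have $|e|\le1$, $D^2e(0)=-\mathrm{Id}$ and $e(x)\le1-c\min(1,|x|^2)$. Constants may now depend on $\rho$. Let $\mathbb Q=\mathbb P(\,\cdot\mid K)$.

If $\varphi(0)>0$ and $\varphi$ vanishes at infinity, Lemma 2.3 ii) gives
$$K+s\varphi\subset\{d(0)>0\}\quad\text{for all }s\ge s_0,\tag{5.2}$$
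where $s_0$ depends only on $\varphi(0)$ and on the decay of $\varphi$. Also, $K=\{t\ge t_1\}$ for a threshold $t_1=t_1(h')$.

*Step 1: contact points are high.* As $P\downarrow0$, the solution $u$ increases and $\mathbb E|\nabla u|^2\le P$. By ergodicity its limit is a constant. This constant is $+\infty$, because $\mathbb P(h>u)\le P$.

For bounded nonincreasing Lipschitz $\chi$, we have $\mathbb E[(p-P)\chi(u)]=a(u,\chi(u))\le0$. Hence, for each $L$,
$$\mathbb P(d(0)>0,\ t\le L)\le\mathbb E[p\,\mathbf 1_{\{u\le L\}}]\le P\,\mathbb P(u\le L+1)=o(A).$$
By (5.2) with $\varphi=e$,
$$\mathbb P(K,\ t\le L)\le C_L\,\mathbb P(d(0)>0,\ t\le L+s_0).$$
Thus $t\to\infty$ in $\mathbb Q$-probability. Given $h'$, the variable $t$ is a Gaussian conditioned to exceed $t_1$. So $t_1\to\infty$ as well, and the conditional law of $(t^2-t_1^2)/2$ approaches, in total variation, the exponential law with mean $\beta$.

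For $s\in\mathbb R$ and large $t$, let $R_s$ replace $t$ by $\sqrt{t^2-2s}$ and leave $h'$ unchanged. The lack of memory of the exponential law gives, for $s>0$ and uniformly over $|f|\le1$,
$$\mathbb E_{\mathbb Q}[(\mathbf 1_Kf)\circ R_s]=e^{-s/\beta}\,\mathbb E_{\mathbb Q}f+o(1).\tag{5.3}$$
Furthermore, $d(0)\le2(t-t_1)$ on $K$, so $t\,d(0)$ is tight under $\mathbb Q$. By (2.2) and (2.3), so is $N$.

*Step 2: the shape of the surface.* Fix $\varepsilon,R>0$, and let $W=\varepsilon t\pm\partial^\gamma h'(x)$, with $x\in B_R$ and $|\gamma|\le3$. Then $\varphi_W(0)=\varepsilon\beta$, and (5.2) holds for $\varphi_W$, uniformly in $x$. On the lines (2.4), we shift the set $K\cap\{W<-\lambda\}$ by $\lambda$. Its image lies in $K$ if $\lambda\ge\lambda_0(\varepsilon,R)$, and comparison of the Gaussian densities gives
$$\mathbb Q(W<-\lambda)\le e^{-\lambda^2/(2\mathbb EW^2)} .$$
Hence the $L^4(B_R)$ norm of $(|\partial^\gamma h'|-\varepsilon t)^+$ is tight. Since $\varepsilon$ is arbitrary and $W^{3,4}(B_R)\subset C^2(\overline{B_R})$,
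$$h/t\to e\quad\text{in }C^2_{\rm loc},\text{ in }\mathbb Q\text{-probability}.\tag{5.4}$$

We claim that $\nabla h(0)$ is tight. Let $E$ be the part of $K$ on which
$$t\ge4,\qquad N\le M,\qquad \sup_{B_1}|D^2h|\le2t,\qquad M'\le|\nabla h(0)|\le t .$$
Consider the sector of points $x$ with $1/(2t)\le|x|\le1/t$ whose angle with $\nabla h(0)$ is at most $\pi/3$. Its area is $c/t^2$. If $M'$ is large compared with $M$, Taylor's formula and (2.2) show that, on $E$, its points satisfy
$$t/2\le h(x)\le2t,\qquad h(x)d(x)\ge M'/10 .$$
On $E$, send mass from the origin to this sector with density $t^2$. No point receives more than $16\pi$ in total. By mass transport,
$$\mathbb Q(E)\le C\,\mathbb Q\big(t\,d(0)\ge M'/10\big).$$
Together with Step 1 and (5.4), this proves the claim.

*Step 3: the local limit.* Let $P_n\to0$, and let $h_n$ have the corresponding law $\mathbb Q_n$. Define
$$\hat h_n(y)=t_n\big(h_n(y/t_n)-u_n(0)\big),\qquad \hat U_n(y,z)=t_n\big(U_n(y/t_n,z/t_n)-u_n(0)\big),$$
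and $\hat d_n=\hat h_n-\hat U_n(\cdot,0)$. The functions $\hat U_n$ are harmonic, obey the growth bound (2.2), and have Neumann data $p_n(\cdot/t_n)\in[0,1]$. They are therefore tight for locally uniform convergence.

By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and couple the $h_n$ so that, almost surely, $t_n\to\infty$, $N_n$ is bounded, (5.4) holds, $\hat U_n\to\hat U$ locally uniformly, and $\hat h_n\to\hat h$ in $C^2_{\rm loc}$. Here $D^2\hat h=-\mathrm{Id}$.

Fix such a realization. There is $M$ such that, for every $R$ and all large $n$,
$$d_n(x)\le M/t_n+M|x|-\tfrac c2\,t_n\min(1,|x|^2)\quad\text{on }B_R.\tag{5.5}$$
So the contact set in $B_R$ lies in $B_{L/t_n}$, with $L$ independent of $R$. The rescaled pressures converge weakly to a compactly supported function $q$. By reflection and Liouville's theorem, $\hat U=Iq+\ell(y)$ with $\ell$ affine. Write
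$$\hat h-\ell=\delta-\tfrac12|y-y_0|^2 .$$
Passing to the limit in (2.1) and using (5.1), we find $q=q_\delta(\cdot-y_0)$. Also $\delta\ge0$, since $\hat d_n(0)\ge0$.

To pass to the limit in the areas, we need more than uniform convergence. We claim that, for every $\varepsilon>0$, on every fixed disc and for large $n$,
$$d_{\delta-\varepsilon}(\cdot-y_0)\le\hat d_n\le d_{\delta+\varepsilon}(\cdot-y_0).\tag{5.6}$$
The function $V=Iq_{\delta-\varepsilon}(\cdot-y_0,\cdot)+\varepsilon+\ell$ exceeds $\hat U+\varepsilon/2$ on a large hemisphere. Given $y_1$ in the disc, let $H_n$ be the affine Taylor polynomial of $\hat h_n-\hat h$ at $y_1$, plus $\varepsilon_n(|y-y_1|^2-2z^2)$. We choose $\varepsilon_n\to0$, independent of $y_1$, so that $H_n\ge\hat h_n-\hat h$ on the base of the hemisphere.

The polynomial $H_n$ is harmonic and even in $z$. The Neumann datum of $V+H_n$ equals $1$ wherever $V+H_n<\hat h_n$. Hence the even extension of $(\hat U_n-V-H_n)^+$ is subharmonic. For large $n$ it vanishes on the sphere, and thus inside. Evaluation at $(y_1,0)$ gives the first inequality in (5.6). The second follows by reversing the signs of $\varepsilon$ and $\varepsilon_n$.

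Now perturb the surface to
$$\tilde h_n=h_n-(s_n/t_n)\,e(\cdot-x_n),\qquad s_n\to s\in\mathbb R,\quad x_n=O(1/t_n).\tag{5.7}$$
Then $|\tilde d_n-d_n|\le2|s_n|/t_n$. We apply Lemma 2.3 ii) in both directions, with $r=R$. By (5.5), both sets $\Sigma$ lie in a disc $B_{L'/t_n}$, with $L'$ independent of $R$. After the same rescaling, the two solutions differ by at most
$$|s_n|\sup_{|x|\ge R-1}|e(x)|+I\mathbf 1_{B_{L'}} .$$
Letting $n\to\infty$ and then $R\to\infty$, we see that their limits have the same affine part $\ell$. So the conclusions of this step hold for $\tilde h_n$, with $(\delta,y_0)$ replaced by $(\delta-s,y_0)$.

*Step 4: the law of $\delta$.* Denote this law by $\mu$. We use test functions
$$f[h]=\chi\Big(h(0)^2\int_{B_1}p\Big),$$
with $\chi\ge0$ bounded and continuous. By Step 3, $f[h_n]\to\chi(w(\delta))$ and $f[R_sh_n]\to\chi(w(\delta-s))$.

Apply (5.3) to $f\circ R_{-s}$ and recall that $w$ is injective on $[0,\infty)$. We find that, for every $s>0$, the translate of $\mu$ by $s$ is at most $e^{s/\beta}\mu$. One atom would thus produce uncountably many, so $\mu$ has none. In particular, $\delta>0$ almost surely. For each fixed $s$, the number $\delta-s$ is almost surely a continuity point of $\alpha$ and $\alpha_p$.

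Let $S$ be the contact set in $B_1$. By (5.5) and (5.6), with $\mathbb Q_n$-probability tending to one, $S$ has positive area, has diameter less than $1/2$, and lies at distance greater than $1$ from the rest of the contact set. Mass transport within such clusters gives, uniformly over $|g|\le1$,
$$\mathbb E_{\mathbb Q_n}g=\mathbb E_{\mathbb Q_n}\Big[\frac1{|S|}\int_Sg(x)\,dx\Big]+o(1).\tag{5.8}$$

Take $g=(\mathbf 1_Kf)\circ R_s$. Applying $R_s$ at a point of $S$ is a perturbation of the form (5.7). Therefore (5.3), (5.6) and (5.8) imply
$$\int\chi(w(\delta-s))\,\frac{\alpha(\delta-s)}{\alpha(\delta)}\,d\mu=e^{-s/\beta}\int\chi(w(\delta))\,d\mu .$$
The measure $\nu=\mu/\alpha$ thus satisfies $\nu((r+s,\infty))=e^{-s/\beta}\nu((r,\infty))<\infty$ for all $r,s>0$. It follows that
$$d\mu=\frac{\alpha(\delta)\,e^{-\delta/\beta}\,d\delta}{\mathcal L\alpha}.$$

Finally, we take $g=p$ and $g=\mathbf 1_{\{d>0\}}$ in (5.8), and obtain
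$$\frac PA\to\frac{\mathcal Lw}{\mathcal L\alpha},\qquad\frac{A_p}A\to\frac{\mathcal L\alpha_p}{\mathcal L\alpha}.$$
These limits do not depend on the subsequence, which proves i).

ii) Since $0\le Iq_\delta\le\sqrt{2\delta}$, we have $d_\delta>0$ for $|y|^2<2\delta-2\sqrt{2\delta}$. Hence $w(\delta)\sim2\pi\delta$ as $\delta\to\infty$, and $\mathcal Lw\sim\pi\Psi^4/2$ as $\Psi\to\infty$.

For $\delta\ge8$, almost everywhere on $\{d_\delta=0\}$ we have $|\nabla Iq_\delta|=|y|\ge\sqrt\delta$. The Riesz transforms are bounded on $L^8$ [19], so
$$\alpha(\delta)-\alpha_p(\delta)\le C\delta^{-4}\int q_\delta^8\le C\delta^{-3}.$$
Thus the nonnegative functions $\alpha-w$ and $w-\alpha_p$ are integrable.

Without the constraint $q\le1$, the solution is the Hertz pressure $\frac4\pi\sqrt{(\delta-|y|^2)^+}$, see [14]. Consequently,
$$\alpha=\pi\delta,\qquad w=\tfrac83\delta^{3/2},\qquad\alpha_p=0\qquad\text{for }0<\delta\le\pi^2/16 .$$
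The first two asymptotic relations follow, with the positive constants
$$c_1=\frac2\pi\int_0^\infty(\alpha-w)\,d\delta,\qquad c_2=\frac2\pi\int_0^\infty(w-\alpha_p)\,d\delta .$$
If $\alpha_p(\delta)=0$, then $q_\delta$ is the Hertz pressure. So $\alpha_p>0$ exactly when $\delta>\pi^2/16$. Laplace's method gives the last two relations. $\square$

## 6. THE MODEL AND ITS MECHANICAL INTERPRETATION

Consider a homogeneous isotropic linearly elastic half-space with plane strain modulus $E^*$. It is pressed without friction, under the mean pressure $p_0$, on a foundation whose surface has height $h$. Let $u$ be the height of its deformed boundary. By Boussinesq's solution [14], the contact pressure is $p_0+\frac12E^*\Lambda u$.

The foundation is rigid-plastic, with yield limit $F_0>p_0$. The pressure is zero where $u>h$, lies in $[0,F_0]$ where $u=h$, and equals $F_0$ where $u<h$. This is condition (4.5) of [18] without the bound on the penetration. It is also the pressure cut-off used in computations such as [3]. Its variational form is Problem $\mathcal P$, with
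$$P=\frac{2p_0}{E^*},\qquad F=\frac{2F_0}{E^*},\qquad \Psi=\frac{E^*\sigma}{2F_0}.$$
By the ergodic theorem, $A$ and $A_p$ are the area fractions of almost every individual surface.

The usual self-affine spectra, with a plateau or a cut-off at long waves, satisfy the following condition.

$(S)$ $\rho$ has a density $\Phi(|k|)$, and $k^{2+2H}\Phi(k)$ is nondecreasing on $(0,k_1)$, for some $H\in[0,1)$.

**THEOREM 6.1.** *Let $(H)$ and $(S)$ hold, and let $0<p_0<F_0$. There is a constant $C$, depending only on the exponent $H$, with the following properties.*

i) $\displaystyle \frac{p_0}{F_0}\le A\le\frac{p_0}{F_0}\Big(1+\frac C\Psi\Big)$.

ii) *$\frac14A_*\le A\le CA_*$, where $\displaystyle A_*=\min\Big\{1,\frac{p_0}{F_0}+\frac{2p_0}{E^*\sigma}\Big\}$.*

iii) *$\Pi\ge\max\big\{1-C\Psi^{-1},\ \frac12e^{-C(\Psi^{-1}+\Psi^{-2})}\big\}$. If $p_0\le E^*\sigma/2$, then also $\Pi\le2e^{-1/(6\Psi)}$.*

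*Proof.* By $(S)$, the radial distribution of $|k|^2d\rho$ has a nondecreasing density with respect to $k^{1-2H}dk$. Chebyshev's association inequality gives $\vartheta\ge(1-H)/(2-H)$. Theorem 3.1 then yields i) and the upper bound in ii). Since $\Pi\ge A_p/A$, it also yields the lower bounds in iii).

By Theorem 4.1, $\sqrt7A\ge\min(1,P/\sigma)$. Adding $A\ge P/F$ gives the lower bound in ii). The last bound follows from Theorem 4.1, because $m\le3\sigma$ when $P\le\sigma$. $\square$

Part i) is the Bowden–Tabor law, with an error bound that depends neither on the load nor on the bandwidth. Part ii) shows that the area stays comparable to a fixed multiple of the load throughout the elastic-plastic transition, until it saturates. Part iii) confirms, for this model, the finding of Greenwood and Williamson: for $p_0\le E^*\sigma/2$, yielding is negligible exactly when the plasticity index is small, however light the load.

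At vanishing load, Theorem 5.1 describes the whole transition. It joins the Bowden–Tabor value $p_0/F_0$ to the value $\sqrt{2\pi}\,p_0/(E^*\sigma)$ predicted in [8]. It also shows that, in this limit, the unyielded share of the contact decays like $\Psi^{-4}$. The diffusion model of [17], with absorption at the pressures $0$ and $F_0$, gives a decay of the form $e^{-c\Psi^2}$, and so does not describe this limit correctly.

We do not know whether the uniform error $C/\Psi$ can be improved to $C\Psi^{-4}$, or whether the dependence on $\vartheta$ can be removed. Layers that are crushed through, and plastic flow in the bulk as in [12, 16], are not covered by our results.
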